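# Asymptotic equivalence for a null recurrent diffusion: a short proof without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local and global theorems of Delattre and Hoffmann (2002). These state that a scalar diffusion with unit diffusion coefficient and unknown compactly supported drift, observed over a long time, is asymptotically equivalent in Le Cam's sense to mixed Gaussian white noise. The proof brackets the diffusion between two white noise experiments of nearly equal precision. It covers all bounded Borel drifts that vanish outside a fixed interval and whose primitives obey a common bound. In particular, the Sobolev smoothness condition $\beta>1/2$, which had been conjectured to be optimal, can be dropped.

*Keywords:* deficiency distance; local time; mixed Gaussian white noise; null recurrence

## 1. Introduction

### 1.1. Motivation

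Since Brown and Low (1996) and Nussbaum (1996), many nonparametric models have been reduced to Gaussian white noise in the sense of Le Cam (1986). Delattre and Hoffmann (2002) obtained such a reduction for a model whose information stays random in the limit. One observes, up to time $T$,

$$X_t=x_0+\int_0^t f(X_s)\,\mathrm ds+W_t,\tag{1}$$

where $W$ is a standard Brownian motion and the unknown function $f$ vanishes outside $I=[-r,r]$. The process is null recurrent, with invariant density

$$m_f(x)=2\Big\{\exp\Big(-2\int_{-r}^xf\Big)+\exp\Big(2\int_x^rf\Big)\Big\}^{-1}.\tag{2}$$

For $f$ in a Sobolev ball of order $\beta>1/2$, they showed that (1) is asymptotically equivalent to observing $f$ in white noise of precision (inverse variance) $\sqrt T\Lambda\hat m(x)$. Here $\Lambda$ is distributed as $|\mathcal N(0,1)|$. The function $\hat m$ approximates $m_f$: it is known in their local theorem, and computed from a pilot observation in their global theorem.

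Their proof couples likelihood processes on polynomially shrinking $L^2$-balls, reaches these balls with a Nadaraya–Watson estimator, glues the local approximations together, and then splits and recombines white noises. For ergodic diffusions, Dalalyan and Reiß (2006, 2007) introduced a more direct coupling. They cut off the information collected at each place at a prescribed level and supply the shortfall by independent noise. That method also works on shrinking neighbourhoods of a given drift.

We use three earlier ideas, and prove what we need of each.

- Cutting stochastic integrals at a prescribed level of local time comes from Dalalyan and Reiß (2006).
- Integrals of functions of the position and the current local time form a two-parameter white noise. For Brownian motion and related processes, this and its proof are in Aïdékon, Hu and Shi (2020, Section 1).
- From Delattre and Hoffmann (2002, Section 6) we take the construction of $\Lambda$ from the motion outside $I$, through the scale function, Tanaka's formula and Skorokhod's lemma. They also observe, in proving their Lemma 2, that the law of $\Lambda$ absorbs a constant factor close to 1.

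### 1.2. Basic facts on the likelihood

Let $P^f$ be the law of (1), $(\mathcal F_t)$ the canonical filtration, and $L_t^x$ the jointly continuous occupation density of $X$. By Girsanov's theorem,

$$\frac{\mathrm dP^f}{\mathrm dP^0}\Big|_{\mathcal F_T}=\exp\Big(\int_0^Tf(X_t)\,\mathrm dX_t-\frac12\int_If(x)^2L_T^x\,\mathrm dx\Big).\tag{3}$$

Informally, then, the path measures $f(x)$ with precision $L_T^x$, and $L_T^x=\sqrt T\Lambda m_f(x)(1+o(1))$. Replacing $L_T$ by its approximation in (3) produces an error multiplied by $\sqrt T$. Controlling it calls for rates and localization, hence for smoothness.

We never make this replacement. We show that a lower bound on $L_T$ lets one compute a white noise observation from the path, and that an upper bound lets one simulate the path from a white noise observation. The two bounds need only agree up to a factor close to 1, which $\Lambda$ then absorbs.

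### 1.3. Results

We prove the local equivalence (Theorem 1) and the global equivalence (Theorem 2), with the same Gaussian experiments and the same conditions on the tuning sequences as Delattre and Hoffmann (2002). The parameter set is larger: $f$ need only be bounded, Borel and supported in $I$, with $\sup_{x\in I}|\int_{-r}^xf|\le R$ for a fixed $R$.

No result of the three groups of authors above is assumed. The only outside tools are textbook facts of stochastic calculus, all found in Revuz and Yor (1999) and recalled in the form in which they are used.

### 1.4. Organization of the paper

The theorems are stated in Section 2. Section 3 constructs white noise from the path and states three propositions about it. The theorems are deduced in Section 4, and the propositions are proved in Section 5.

## 2. Main results

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathbb E=(P^f)$ and $\mathbb F=(Q^f)$ with a common parameter set, let

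$$\delta(\mathbb E,\mathbb F)=\inf_K\sup_f\|P^fK-Q^f\|,\qquad\Delta(\mathbb E,\mathbb F)=\max\{\delta(\mathbb E,\mathbb F),\delta(\mathbb F,\mathbb E)\},$$

where $K$ ranges over Markov kernels. Both satisfy the triangle inequality. Asymptotic equivalence means $\Delta\to0$. A subscript on an experiment restricts its parameter set.

A white noise observation $Y(\mathrm dx)$ on $I$ is identified with its primitive $x\mapsto Y([-r,x])$, an element of $C(I)$. Recording all the integrals $Y(\varphi)$, $\varphi\in L^2(I)$, gives the same experiment. Indeed, whatever the parameter, $Y(\varphi)$ is the almost sure limit of $Y(\varphi_n)$ for step functions with $\sum_n\|\varphi_n-\varphi\|_2<\infty$.

### 2.1. Statistical model

Fix $x_0\in\mathbb R$ and $r,R>0$, and set

$$\Theta=\Big\{f:\mathbb R\to\mathbb R\text{ bounded Borel}:\ f=0\text{ outside }I,\ \ \sup_{x\in I}\Big|\int_{-r}^xf\Big|\le R\Big\}.$$

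The diffusion experiment is

$$\mathbb E^T=\big(C(\mathbb R_+,\mathbb R),\ \mathcal F_T,\ (P^f)_{f\in\Theta}\big).$$

In the next two subsections, $B$ and $\tilde B$ are Gaussian white noises on $I$ with intensity $\mathrm dx$, the variable $\Lambda$ has law $|\mathcal N(0,1)|$, and the three are independent.

### 2.2. Local equivalence

For $f_0\in\Theta$ and $\eta_T>0$, put

$$\Theta_T(f_0)=\Big\{f\in\Theta:\ \sup_{x\in I}\Big|\int_0^x(f-f_0)\Big|\le\eta_T\Big\}.$$

Let $\mathbb F^{T,f_0}$ consist in observing

$$Y(\mathrm dx)=f(x)\,\mathrm dx+T^{-1/4}\Lambda^{-1/2}m_{f_0}(x)^{-1/2}B(\mathrm dx).$$

**Theorem 1.** *If $\eta_T\to0$, then*

$$\sup_{f_0\in\Theta}\Delta\Big(\mathbb E^T_{\Theta_T(f_0)},\ \mathbb F^{T,f_0}_{\Theta_T(f_0)}\Big)\to0\qquad\text{as }T\to\infty.$$

### 2.3. Global equivalence

For $u_T>0$, let $\mathbb G^T$, with parameter set $\Theta$, consist in observing the pair

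$$Z(\mathrm dx)=f(x)\,\mathrm dx+u_T\tilde B(\mathrm dx),\qquad Y(\mathrm dx)=f(x)\,\mathrm dx+T^{-1/4}\Lambda^{-1/2}\hat m(x)^{-1/2}B(\mathrm dx),$$

where

$$\hat m(x)=2\big\{\exp\big(-2Z([-r,x])\big)+\exp\big(2Z([x,r])\big)\big\}^{-1}.\tag{4}$$

**Theorem 2.** *If $u_T\to0$ and $u_TT^{1/4}\to\infty$, then $\Delta(\mathbb E^T,\mathbb G^T)\to0$ as $T\to\infty$.*

**Remark 1.** The Sobolev ball $\Sigma(r,\beta,\rho)$ of Delattre and Hoffmann (2002) consists of bounded functions supported in $I$, all satisfying $\|f\|_2\le\rho$. By the Cauchy–Schwarz inequality it lies in $\Theta$ when $R=\rho\sqrt{2r}$. Restricting the parameter set cannot increase $\Delta$, so their Theorems 1 and 2 follow, for every $\beta>0$. This disproves the conjecture in their Remark 1 that the threshold $\beta=1/2$ is optimal.

**Remark 2.** The proof relies on $\Lambda$ having a density. It says nothing about models with non-random limiting information, where equivalence can fail at low smoothness (Brown and Zhang 1998).

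## 3. Comparison with white noise

Throughout this section we fix $T>1$, a parameter set $\Theta'\subset\Theta$ for all experiments, and a number $k\ge0$, the precision of the pilot observation. Inequalities between functions are meant at every point of $I$.

### 3.1. Gaussian experiments with random precision

Let $C_+$ be the set of strictly positive continuous functions on $I$. For $p\in C_+$, let $\Gamma(f,p)$ be the law of $f(x)\mathrm dx+p(x)^{-1/2}B(\mathrm dx)$. The Cameron–Martin formula reads

$$\frac{\mathrm d\Gamma(f,p)}{\mathrm d\Gamma(0,p)}(Y)=\exp\Big(Y(pf)-\frac12\int_If^2p\Big).\tag{5}$$

A *design* is a measurable map $p:(0,\infty)\times C(I)\to C_+$. It is *discrete* if it takes countably many values. The experiment $\mathbb H[p]$ consists in observing $(\Lambda,Z,Y)$, where:

- $\Lambda\sim|\mathcal N(0,1)|$ and $Z\sim\Gamma(f,k)$ are independent, with the convention $Z=0$ if $k=0$;
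- given $(\Lambda,Z)$, the law of $Y$ is $\Gamma(f,p(\Lambda,Z))$.

We write $\Pi_p^f$ for the law of this triple.

**Lemma 1.** (i) *If $p'\le p$, then $\delta(\mathbb H[p],\mathbb H[p'])=0$.*

(ii) *If $p(\lambda,z)=\lambda\,p(1,z)$ for all $(\lambda,z)$, then for every $c>0$,*

$$\Delta(\mathbb H[cp],\mathbb H[p])\le d(c):=\|\mathcal L(c\Lambda)-\mathcal L(\Lambda)\|.$$

*Moreover, $d(c)\to0$ as $c\to1$.*

**Proof.** (i) Given the observation, add to $Y$ a fresh white noise of intensity $1/p'(\Lambda,Z)-1/p(\Lambda,Z)$.

(ii) In $\mathbb H[cp]$, record $c\Lambda$ in place of $\Lambda$. This is a one-to-one change of variable. After it, the conditional law of $(Z,Y)$ given the first coordinate is the same in both experiments, so the two laws are at distance $d(c)$. The last assertion follows from Scheffé's lemma. □

### 3.2. White noise along the path

The measures $P^f$ are mutually equivalent on each $\mathcal F_t$. Local times and stochastic integrals with respect to $X$ up to time $t$ can therefore be taken to be $\mathcal F_t$-measurable functions of the path that do not depend on $f$.

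Put $\ell_t=L_t^{X_t}$. For a continuous $q\ge0$ on $I$ and a bounded Borel $\varphi$ on $I$, define

$$S_q(\varphi)=\int_0^\infty\varphi(X_t)\,1_{\{X_t\in I,\ \ell_t\le q(X_t)\}}\,\mathrm dX_t.$$

This integral uses the visits to a point $x$ only until the local time there reaches $q(x)$. Its convergence under every $P^f$ is checked in Section 5.2. The motion outside $I$ is described by

$$C_t=\int_0^t1_{\{|X_s|>r\}}\,\mathrm ds,\qquad N_t=-\int_0^t\operatorname{sgn}(X_s)1_{\{|X_s|>r\}}\,\mathrm dX_s.$$

With $T'=T-T^{3/4}$ and $p\in C_+$, set

$$\Lambda=\frac{\sup\{N_t:\ C_t\le T'\}}{\sqrt{T'}},\qquad Z(\varphi)=\frac{S_k(\varphi)}k,\qquad Y_p(\varphi)=(S_{k+p}-S_k)\Big(\frac\varphi p\Big),\tag{6}$$

with $Z=0$ if $k=0$. The primitives of $Z$ and $Y_p$ are defined at rational points and extended by continuity; they are set to 0 if no continuous extension exists. All these are statistics of the infinite path.

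**Proposition 1.** *Let $p$ be a discrete design and $f\in\Theta$. Under $P^f$, the statistic $V=(\Lambda,Z,Y_{p(\Lambda,Z)})$ has law exactly $\Pi^f_p$.*

### 3.3. Two-sided comparison

For a discrete design $p$, and with $(\Lambda,Z)$ given by (6), consider the events

$$A_-(p)=\{C_T>T',\ \ k+p(\Lambda,Z)<L_T\},$$

$$A_+(p)=\{C_T>T',\ \ k<L_T\le k+p(\Lambda,Z)\}.$$

**Proposition 2.** *For every discrete design $p$,*

$$\delta(\mathbb E^T,\mathbb H[p])\le\sup_{f\in\Theta'}P^f\big(A_-(p)^c\big),\qquad\delta(\mathbb H[p],\mathbb E^T)\le\sup_{f\in\Theta'}P^f\big(A_+(p)^c\big).$$

The only asymptotic fact we need about the diffusion is the following, and no rate is required.

**Proposition 3.** *As $T\to\infty$, uniformly in $f\in\Theta$, we have $P^f(C_T>T')\to1$ and*

$$\sup_{x\in I}\Big|\frac{L_T^x}{\sqrt T\,\Lambda\,m_f(x)}-1\Big|\to0\quad\text{in }P^f\text{-probability}.$$

The three propositions are proved in Section 5.

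## 4. Proof of Theorems 1 and 2

We treat the two theorems together.

For Theorem 1, take $\Theta'=\Theta_T(f_0)$, $k=0$ and $\hat m=m_{f_0}$. We let $f_0$ depend arbitrarily on $T$, which gives the uniformity in $f_0$. By (2), $|\log(\hat m/m_f)|\le4\eta_T$ for $f\in\Theta'$.

For Theorem 2, take $\Theta'=\Theta$, $k=u_T^{-2}$ and $\hat m$ as in (4). By (2),

$$|\log(\hat m/m_f)|\le4\sup_{x\in I}\Big|Z([-r,x])-\int_{-r}^xf\Big|.$$

When $Z\sim\Gamma(f,k)$, the right-hand side has the law of $4u_T\sup_{x\in I}|\tilde B([-r,x])|$.

In both cases, therefore,

$$k=o(\sqrt T),\qquad\sup_I|\hat m/m_f-1|\to0\ \text{ in probability, uniformly in }f\in\Theta'.\tag{7}$$

Define the design $p^*(\Lambda,Z)=\sqrt T\Lambda\hat m$. The Gaussian experiment of either theorem is $\mathbb H[p^*]$ with the coordinate $\Lambda$ omitted. This omission loses nothing, since the quadratic variation of the primitive of $Y$ along dyadic partitions is almost surely $T^{-1/2}\Lambda^{-1}\int_I\hat m^{-1}$. It thus suffices to prove that $\Delta(\mathbb E^T,\mathbb H[p^*])\to0$.

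Fix $\varepsilon\in(0,1/2)$ and a sequence that is dense in $C_+$ for the uniform norm. For each $(\lambda,z)$, let $p_-(\lambda,z)$ and $p_+(\lambda,z)$ be the first terms of this sequence satisfying, respectively,

$$(1-2\varepsilon)p^*\le p_-\le(1-\varepsilon)p^*,\qquad(1+\varepsilon)p^*\le p_+\le(1+2\varepsilon)p^*.$$

Then $p_-$ and $p_+$ are discrete designs.

By Proposition 1, (7) applies to the statistic $Z$ of (6). Together with Proposition 3, this gives

$$\sup_I|L_T/p^*-1|\to0,\qquad\sup_Ik/p^*\to0$$

in $P^f$-probability, uniformly in $f\in\Theta'$. Since also $P^f(C_T>T')\to1$, the probabilities of $A_-(p_-)$ and $A_+(p_+)$ tend to 1 uniformly. Proposition 2 yields

$$\delta(\mathbb E^T,\mathbb H[p_-])\to0,\qquad\delta(\mathbb H[p_+],\mathbb E^T)\to0.$$

Passing through $\mathbb H[(1-2\varepsilon)p^*]$ and $\mathbb H[(1+2\varepsilon)p^*]$, Lemma 1 gives

$$\delta(\mathbb H[p_-],\mathbb H[p^*])\le d(1-2\varepsilon),\qquad\delta(\mathbb H[p^*],\mathbb H[p_+])\le d(1+2\varepsilon).$$

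Hence

$$\limsup_{T\to\infty}\Delta(\mathbb E^T,\mathbb H[p^*])\le\max\{d(1-2\varepsilon),d(1+2\varepsilon)\}.$$

Letting $\varepsilon\to0$ completes the proof. □

## 5. Proof of Propositions 1, 2 and 3

### 5.1. Notation and local times

Fix $f\in\Theta$ and work under $P^f$, with $W$ defined by (1). Put $\kappa=e^{4R}$. Formula (2), read for all $x\in\mathbb R$, gives

$$\kappa^{-1}\le m_f\le\kappa,\qquad m_f'=2fm_f\ \text{ a.e.},\qquad m_f(-r)+m_f(r)=2.\tag{8}$$

Let $\Phi(x)=\int_{x_0}^x\mathrm dy/m_f(y)$. Its derivative is absolutely continuous and $\Phi''=-2f\Phi'$ a.e., so Itô's formula gives $\Phi(X_t)=\int_0^t\Phi'(X_s)\,\mathrm dW_s$. By the Dambis–Dubins–Schwarz theorem, there is a standard Brownian motion $\gamma$ such that

$$\Phi(X_t)=\gamma_{\alpha_t},\qquad\alpha_t=\int_0^tm_f(X_s)^{-2}\,\mathrm ds\in[\kappa^{-2}t,\ \kappa^2t].$$

Let $L(\gamma)$ be the local time of $\gamma$. For Borel $g\ge0$ we have $\int_0^{\alpha_t}g(\gamma_u)\,\mathrm du=\int g(\Phi(x))\Phi'(x)^2L_t^x\,\mathrm dx$. The substitution $y=\Phi(x)$ shows that

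$$L_t^x=m_f(x)\,L(\gamma)_{\alpha_t}^{\Phi(x)}.\tag{9}$$

Brownian local time at any fixed level tends to infinity. By (9) and Fubini's theorem, almost surely $L_\infty^x=\infty$ for a.e. $x$.

The occupation formula holds pathwise for time-dependent Borel integrands $h\ge0$, in the form $\int_0^\infty h(t,X_t)\,\mathrm dt=\int\mathrm dx\int_0^\infty h(t,x)\,\mathrm d_tL_t^x$ (Revuz and Yor 1999, Exercise VI.1.15). Take $h(t,x)=g(x,L_t^x)$ and substitute $l=L_t^x$. For every Borel $g$ that is non-negative or integrable, we obtain

$$\int_0^\infty g(X_t,\ell_t)\,\mathrm dt=\int_{\mathbb R}\int_0^\infty g(x,l)\,\mathrm dl\,\mathrm dx.\tag{10}$$

In particular, $C_\infty=\infty$.

Since $f$ vanishes outside $I$, we may replace $\mathrm dX$ by $\mathrm dW$ in the definition of $N$. Thus $N$ is a continuous martingale with bracket $C$. By the Dambis–Dubins–Schwarz theorem again,

$$N_t=b_{C_t},\qquad\text{where }\ b_s=\int_0^\infty1_{\{C_t\le s\}}\,\mathrm dN_t$$

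is a standard Brownian motion. Consequently

$$\Lambda=(T')^{-1/2}\max_{s\le T'}b_s,\tag{11}$$

which has law $|\mathcal N(0,1)|$ by the reflection principle.

### 5.2. Proof of Proposition 1

For $g\in L^2(I\times\mathbb R_+)$, extended by zero, and $h\in L^2(\mathbb R_+)$, let

$$M_t(g,h)=\int_0^tg(X_s,\ell_s)\,\mathrm dW_s+\int_0^th(C_s)\,\mathrm dN_s.$$

The first integral moves only when $X\in I$, and the second only when $X\notin I$. By (10) and $C_\infty=\infty$,

$$\langle M(g,h)\rangle_\infty=\|g\|_2^2+\|h\|_2^2,$$

which is not random. Hence $M=M(g,h)$ converges, and $\exp(\mathrm iM+\frac12\langle M\rangle)$ is a bounded martingale. It follows that

$$\mathrm E^f\exp\big(\mathrm iM_\infty(g,h)\big)=\exp\big(-\tfrac12\|g\|_2^2-\tfrac12\|h\|_2^2\big).$$

By linearity, $g\mapsto M_\infty(g,0)$ is a Gaussian white noise on $I\times\mathbb R_+$. It is independent of the process $b_s=M_\infty(0,1_{[0,s]})$, and so of $\Lambda$.

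Now write $\mathrm dX=f(X)\mathrm dt+\mathrm dW$ and apply (10) to the drift term. This shows that $S_q(\varphi)$ converges almost surely and that

$$S_q(\varphi)=\int_I\varphi fq+M_\infty\big(\varphi(x)1_{\{l\le q(x)\}},\,0\big).$$

In particular $S_0=0$, so $kZ=S_k$ for every $k\ge0$. Computing means and covariances, we find $Z\sim\Gamma(f,k)$ if $k>0$, and $Y_p\sim\Gamma(f,p)$ for each fixed $p\in C_+$.

The variables $Z$ and $Y_p$ involve the white noise on the disjoint sets $\{l\le k\}$ and $\{k<l\le k+p(x)\}$. Therefore $\Lambda$, $Z$ and $Y_p$ are independent. For a discrete design with values $p_1,p_2,\dots$, apply this on each event $\{p(\Lambda,Z)=p_j\}$ and sum over $j$. □

### 5.3. Proof of Proposition 2

Let $V^T=(\Lambda^T,Z^T,Y^T)$ be defined like $V$, with the supremum and all integrals restricted to $t\le T$. This statistic is $\mathcal F_T$-measurable.

If $C_T>T'$, no time $t>T$ enters the supremum in (6). If $L_T>q$, the integrand of $S_q$ vanishes for $t>T$, because $\ell_t\ge L_T^{X_t}$. Consequently, almost surely under every $P^f$, $f\in\Theta$,

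$$(\Lambda^T,Z^T)=(\Lambda,Z)\ \text{ on }\{C_T>T',\ L_T>k\},\qquad V^T=V\ \text{ on }A_-(p).\tag{12}$$

*From the path to the white noise.* By Proposition 1 and (12), the law of $V^T$ under $P^f$ is within $P^f(A_-(p)^c)$ of $\Pi^f_p$. This is the first inequality.

*From the white noise to the path.* Let $K(v,\cdot)$ be a regular conditional law of $X$ given $V=v$ under $P^0$. It exists because the path space is Polish, and it does not depend on $f$. We show that $Q^f=\Pi^f_pK$ is close to $P^f$ on $\mathcal F_T$.

Let $\psi^f=\mathrm d\Pi_p^f/\mathrm d\Pi_p^0$. Since $V$ has law $\Pi_p^0$ under $P^0$, every event $E$ satisfies

$$Q^f(E)=\mathrm E^0\big[\psi^f(V)P^0(E\mid V)\big]=\mathrm E^0\big[\psi^f(V)1_E\big].$$

Let $p_1,p_2,\dots$ be the distinct values of $p$. Apply (5) to $Z$, and then to $Y$ given $(\Lambda,Z)$. Since $kZ(f)+Y_{p_j}(p_jf)=S_{k+p_j}(f)$, we get, $P^0$-almost surely on $\{p(\Lambda,Z)=p_j\}$,

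$$\psi^f(V)=\exp\Big(S_{k+p_j}(f)-\frac12\int_If^2\,(k+p_j)\Big).\tag{13}$$

Set

$$\theta^j_t=f(X_t)1_{\{X_t\in I,\ \ell_t\le k+p_j(X_t)\}},\qquad D^j_t=\exp\Big(\int_0^t\theta_s^j\,\mathrm dX_s-\frac12\int_0^t(\theta_s^j)^2\,\mathrm ds\Big).$$

By (10), $\int_0^\infty(\theta^j_s)^2\mathrm ds$ equals the constant $\int_If^2(k+p_j)$. Thus $D^j$ is an $L^2$-bounded $P^0$-martingale, and $D^j_\infty$ is the right-hand side of (13).

The events

$$A_j=\{C_T>T',\ \ p(\Lambda^T,Z^T)=p_j,\ \ k<L_T\le k+p_j\}$$

are disjoint and belong to $\mathcal F_T$. By (12), up to sets that are null for both $P^0$ and $P^f$, their union is $A_+(p)$, and $p(\Lambda,Z)=p_j$ on $A_j$.

On $A_j$ we have $\theta^j_t=f(X_t)$ for all $t\le T$, so $D^j_T$ coincides there with the density (3). For $E\in\mathcal F_T$, it follows that

$$Q^f(E\cap A_j)=\mathrm E^0\big[D_\infty^j1_{E\cap A_j}\big]=\mathrm E^0\big[D_T^j1_{E\cap A_j}\big]=P^f(E\cap A_j).$$

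The probability measures $Q^f$ and $P^f$ therefore agree on all $\mathcal F_T$-measurable subsets of $\bigcup_jA_j$, and give the same mass to its complement. Their distance on $\mathcal F_T$ is at most $P^f(A_+(p)^c)$. This is the second inequality. □

### 5.4. Proof of Proposition 3

All $O_P$ and $o_P$ terms below are controlled by functionals of $\gamma$ or $b$ whose laws do not depend on $f$. They are therefore uniform in $f\in\Theta$.

*The shape of $L_T$.* Put $\xi_T=L(\gamma)^0_{\alpha_T}$. Since $\alpha_T\le\kappa^2T$, Brownian scaling gives $\xi_T=O_P(\sqrt T)$. On $I$ we have $|\Phi|\le c:=\kappa(r+|x_0|)$, so by (9),

$$\sup_{x\in I}|L_T^x-m_f(x)\xi_T|\le\kappa\sup_{t\le\kappa^2T,\ |y|\le c}|L(\gamma)_t^y-L(\gamma)_t^0|.$$

By scaling, the last supremum has the law of

$$\sqrt T\sup_{t\le\kappa^2,\ |y|\le c/\sqrt T}|L(\gamma)_t^y-L(\gamma)_t^0|.$$

The joint continuity of Brownian local time now yields

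$$\sup_{x\in I}|L_T^x-m_f(x)\xi_T|=o_P(\sqrt T).\tag{14}$$

In particular, $T-C_T=\int_IL_T^x\,\mathrm dx=O_P(\sqrt T)$. As $T-T'=T^{3/4}$, this proves that $P^f(C_T>T')\to1$.

*The size of $L_T$.* Let $J_t=\frac12(L_t^{-r}+L_t^r)$ and $a=(|x_0|-r)^+$. By (14) and the last identity in (8), $J_T=\xi_T+o_P(\sqrt T)$. Tanaka's formula gives

$$(|X_t|-r)^+=a-N_t+J_t.$$

The left-hand side is non-negative. The process $J$ is continuous and non-decreasing, starts at 0, and grows only when the left-hand side vanishes. Under these conditions Skorokhod's lemma (Revuz and Yor 1999, Lemma VI.2.1) identifies $J_t$ as $(\max_{s\le t}N_s-a)^+$. Thus

$$J_T=\Big(\max_{s\le C_T}b_s-a\Big)^+.$$

On $\{C_T>T'\}$, using (11) and $C_T\le T$, we obtain

$$-a\le J_T-\sqrt{T'}\,\Lambda\le\max_{T'\le s\le T}(b_s-b_{T'})=O_P(T^{3/8}).$$

Since $T'/T\to1$, it follows that $\xi_T=\sqrt T\Lambda+o_P(\sqrt T)$. Insert this in (14) and divide by $\sqrt T\Lambda m_f(x)$. The result follows because $m_f\ge\kappa^{-1}$ and $1/\Lambda=O_P(1)$. □
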